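# Population Collapse in Population-Based Bandits under Slow Drift: A Limit Law and a Regret Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Population-Based Bandits (PB2) tunes hyperparameters online with $B$ parallel agents, and its guarantee scores each round by the best of them. We study how much the population contributes. We work in PB2's own model, with a squared exponential kernel on a box, drift rate $\omega\to0$, horizon $T\ge1/\omega$, and exploration parameter $1\ll\beta\le\omega^{-1/40}$. For $B\le\beta^{-40}\omega^{-2}$, we find the limiting distribution of the regret in a uniformly random round. It is a mixture of chi-squared laws, with an explicit scale of order $\beta^{-1/2}\min\{(\omega/B)^{1/4},B^{-1/2}\}$. Throughout this range the population collapses: when the optimum is interior, the distances between agents are negligible compared with their distance to the optimum. We also prove that the expected regret per round is $\Omega(\omega^{1+4/d}\beta^{-4/d})$ in dimension $d$, however large the population is.

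## 1 Introduction

Population Based Training [1] adapts hyperparameters while a group of models is trained, and its cost grows with the size of the group. Parker-Holder, Nguyen and Roberts [2] proposed PB2 to make better use of each member. PB2 models the reward as a Gaussian process (GP) that drifts at rate $\omega$, and it assigns hyperparameters to agents one at a time by maximizing an upper confidence bound (UCB). Each assignment lowers the variance near the chosen point, which is meant to send the next agent elsewhere.

For the squared exponential kernel and $B\le\omega^{-1/3}$, the guarantee in [2] is $\tilde O(\omega^{1/6})$ per round, and the calculation in its appendix displays a further factor $B^{-1/2}$. For one agent, Mandl and Kekkonen [3] recently obtained $\tilde O(\omega^{1/4})$, against the lower bound $\Omega(\omega)$ of [4]. These results do not determine what additional agents are worth.

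A population can help in two ways. It collects more data, and it can make several different guesses at the optimum. Our main result is that, under slow drift and for $B$ up to nearly $\omega^{-2}$, PB2 gains nothing from the second. In a typical round its best agent does no better than the maximizer of the posterior mean. We also compute the gain from the first, including its constant. The typical regret falls as $B^{-1/4}$ until $B$ reaches $1/\omega$, and as $B^{-1/2}$ in the rest of that range.

Our second result covers every population size. It gives a positive lower bound on the regret that does not depend on $B$. A sufficiently large population therefore does better by standing on a fixed grid than by running PB2.

## 2 Problem Statement

Let $\mathcal D\subset\mathbb R^d$ be a compact box with nonempty interior, and let $k(x,x')=e^{-|x-x'|^2/2}$. Other lengthscales are absorbed by rescaling the box. As in [2, 4], the rewards follow

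$$f_1=g_1,\qquad f_{t+1}=\alpha f_t+\sqrt\omega\,g_{t+1},\qquad \alpha=\sqrt{1-\omega},\tag{1}$$

with independent $g_t\sim GP(0,k)$. In round $t$, agent $b\le B$ plays $x_{t,b}$ and observes $f_t(x_{t,b})$ with independent $\mathcal N(0,\nu)$ noise. The regret of [2] is

$$r_t=\max_{\mathcal D}f_t-\max_{b\le B}f_t(x_{t,b}),\qquad R_{TB}=\sum_{t=1}^Tr_t .$$

Call a coordinate of a point *free* if it is not at an end of its range. We use a standard fact ([5, Lemma 2.6] and [6, Section 11.3]). Almost surely, $f\sim GP(0,k)$ has a unique maximizer $x^*$. If $I$ is its set of free coordinates, then $\partial_if(x^*)\ne0$ for $i\notin I$, and $H=-\nabla_I^2f(x^*)$ is positive definite.

Put $K=|I|$. The prior has full support in $C(\mathcal D)$, so $\mathbb P(K=d)>0$.

## 3 Limits of Population-Based Bandit Optimization

### 3.1 PB2 as a Kalman Filter

Let $\mathcal F_t$ denote the data before round $t$, and let $\mu_t$ and $k_{t,1}$ be the mean and covariance of $f_t$ given $\mathcal F_t$. Let $k_{t,b}$ also account for the pending points $x_{t,1},\dots,x_{t,b-1}$, and set $\sigma^2_{t,b}(x)=k_{t,b}(x,x)$. By PB2 we mean the rule analyzed in [2, Theorem 2]:

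$$x_{t,b}\in\arg\max_{x\in\mathcal D}\ \mu_t(x)+\sqrt{\beta_t}\,\sigma_{t,b}(x),\qquad b=1,\dots,B.\tag{2}$$

It is applied in every round, with known model parameters and measurable tie-breaking. We write $\hat x_t$ for a maximizer of $\mu_t$.

Define $q_{t,b}=k_{t,b}(\cdot,x_{t,b})/\sqrt{\nu+\sigma^2_{t,b}(x_{t,b})}$. Gaussian conditioning gives

$$k_{t,b+1}=k_{t,b}-q_{t,b}\otimes q_{t,b},\qquad k_{t+1,1}=\alpha^2k_{t,B+1}+\omega k,\qquad \mu_{t+1}=\alpha\Big(\mu_t+\sum_b\xi_{t,b}q_{t,b}\Big),\tag{3}$$

where the $\xi_{t,b}$ are independent standard normals given $\mathcal F_t$.

If all agents stayed at one point, the variance there would settle at $p$ before each round and $s$ after it, where

$$p=(1-\omega)s+\omega,\qquad 1/s=1/p+B/\nu .$$

Thus $sp=\nu\omega(1-s)/B$. As $\omega\to0$ we have $p\asymp s+\omega$ and $s\asymp\min\{\sqrt{\omega/B},1/B\}$. No other choice of points gives a smaller variance.

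**Lemma 1.** *Let $s_b=(1/p+(b-1)/\nu)^{-1}$. Then $k_{t,b}\succeq s_bk\succeq sk$ for all $t$ and all $b\le B+1$.*

### 3.2 Limit Law and Regret Floor

We fix $\mathcal D$ and $\nu>0$, and let the other parameters vary along a sequence.

**Assumption A.** $\omega\to0$, $T\ge1/\omega$, $\beta\to\infty$ and $\beta^{40}\omega\le1$. The $\beta_t\ge0$ are deterministic, and for each fixed $\eta>0$, $\beta_t/\beta\to1$ uniformly over $\eta T\le t\le T$.

The logarithmic schedule in [2, Theorem 2] satisfies this with $\beta=\beta_T$ whenever $T\ge1/\omega$ is polynomial in $1/\omega$. We have not optimized the exponent 40.

Let $\tau$ be an independent uniform round in $\{1,\dots,T\}$, let $K$ refer to $f_\tau$, and define

$$v=\sqrt{s/\beta}\ \sim\ \begin{cases}\beta^{-1/2}(\nu\omega/B)^{1/4}&\text{if }\omega B\to0,\\ \beta^{-1/2}(\nu/B)^{1/2}&\text{if }\omega B\to\infty.\end{cases}$$

**Theorem 2.** *Suppose Assumption A holds and $B\le\beta^{-40}\omega^{-2}$. Then PB2 has the following properties.*

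1. *The ratio $r_\tau/v$ converges in distribution to $\frac12\chi^2_K$, where $\chi^2_K$ is a sum of $K$ squared standard normals independent of $K$. Consequently,*
$$\mathbb E R_{TB}\ge\big(\tfrac12\mathbb EK-o(1)\big)\,Tv .$$
2. *$v^{-1}\big(\max_bf_\tau(x_{\tau,b})-f_\tau(\hat x_\tau)\big)\to0$ in probability.*
3. *$\mathbf 1\{K=d\}\,v^{-1/2}\max_{b,b'}|x_{\tau,b}-x_{\tau,b'}|\to0$ in probability.*

By part 1, the agents miss an interior optimum by a distance of order $\sqrt v$. By part 3, they all make the same error.

**Theorem 3.** *Suppose Assumption A holds, and let $B$ be arbitrary. For every $\varepsilon>0$ there is $c=c(\varepsilon,\mathcal D,\nu)>0$ such that PB2 satisfies*

$$\limsup\ \mathbb P\big(K=d,\ r_\tau\le c\,\omega^{1+4/d}\beta^{-4/d}\big)\le\varepsilon .$$

*Consequently, $\mathbb ER_{TB}=\Omega(T\omega^{1+4/d}\beta^{-4/d})$, with a constant that does not depend on $B$.*

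The proofs are in the appendix. The mechanism behind Theorem 2 is as follows. Near the optimum the posterior mean has curvature $-H$. By the end of a batch, the exploration bonus has curvature about $\sqrt{\beta/s}\,V$, where $V$ is the posterior covariance of the gradient. Drift increases $V$ until these curvatures cancel, at $V=vH$. A very small spread of the agents then holds $V$ at this value. The regret is about $\frac12\nabla f^\top H^{-1}\nabla f$, so $H$ drops out of its distribution.

**Remark.** Theorem 2 limits any future analysis of PB2. The $\omega^{1/4}$ rate of [3] cannot be combined with the $B^{-1/2}$ factor in the appendix of [2]. At $B=\omega^{-1/3}$, the expression in that appendix is $\tilde O(\omega^{1/3})$ per round, and no polynomial improvement is possible there.

These limits also apply to high-probability bounds. The variable $T^{-1}\sum_t\min\{r_t/v,1\}$ lies in $[0,1]$ and has a positive limiting mean, so $R_{TB}=\Omega(Tv)$ with probability bounded away from zero.

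Finally, the bounds in [2–4] increase with $\beta$, whereas the typical regret decreases with $\beta$ in our range. For $B\le1/\omega$, taking $\beta=\omega^{-1/40}$ improves it polynomially over a schedule of order $\log(1/\omega)$.

## 4 Related Work

**Time-Varying GP Bandits.** Model (1) is due to Bogunovic, Scarlett and Cevher [4]. The closest upper bound is that of Mandl and Kekkonen [3], which treats one agent. They also show that their information gain bound is nearly sharp, which does not by itself bound the regret from below. Algorithm-independent lower bounds appear in [4, 7] for Bayesian models and in [8] under a variation budget. Ours concern a specific algorithm and its dependence on the population size.

**Batch Bayesian Optimization.** The variance update in (2) comes from GP-BUCB [9]. Contal et al. [10] studied the regret of the best point in a batch, for an algorithm that devotes all but one point to exploration. Takeno and Iwazaki [11] give improved parallel upper bounds for static objectives. Extensions of PB2, such as [12], build on the guarantee of [2].

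**Local Analyses.** Scarlett [13] used the quadratic shape of a sample path near its maximum to obtain nearly tight static regret bounds in one dimension. Wang and Zhang [14] prove lower bounds for static GP-UCB in a frequentist setting. Among our tools, inequality (10) is the Gaussian case of the posterior Cramér–Rao bound [15]. The union bound in Theorem 3 is the usual volume argument from quantization [16].

## 5 Comparison with a Fixed Grid

Place $B\ge2^d$ agents on a regular grid that includes the endpoints of every range, and never move them. Some grid point lies on the same closed face as the maximizer, within distance $O(B^{-1/d})$. The gradient along that face vanishes at the maximizer, so the expected regret per round is $O(B^{-2/d})$.

Under Assumption A, Theorem 3 shows that this grid beats PB2 by an unbounded factor once $B\gg\beta^2\omega^{-2-d/2}$. For $d=1$, Theorem 2 shows that it already does so when $(\beta^2/\omega)^{1/7}\ll B\le1/\omega$.

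## 6 Conclusion

Under slow drift, we determined the typical regret of PB2 for populations of size up to nearly $\omega^{-2}$, and showed that no population size removes the regret. In that range, updating the variance at pending points does not diversify the agents on the scale that matters.

Two questions remain. The limit law does not control rare rounds, so it does not give a matching upper bound in expectation. We also do not claim that the exponent $1+4/d$ is sharp.

## Broader Impact

These results may inform the design of population methods. They are asymptotic and concern the model in which PB2 is analyzed. They do not evaluate weight copying, fitted kernels, or the experiments of [2].

# Appendix

## A Theoretical Results

**Proof of Lemma 1.** Suppose the current covariance is at least $ak$, and let $\ell$ be a linear functional with prior variance 1. After an observation at $x$, its variance is

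$$\min_w\big\{\mathrm{Var}(\ell f-wf(x))+\nu w^2\big\}\ge\min_w\big\{a(1-|w|)^2+\nu w^2\big\}=(1/a+1/\nu)^{-1}.$$

Hence $k_{t,1}\succeq pk$ implies $k_{t,b}\succeq s_bk$ for all $b\le B+1$. Since $s_{B+1}=s$, it also implies $k_{t+1,1}\succeq pk$. The induction starts from $k_{1,1}=k$. ∎

### A.1 Variance Budget and Localization

**Conventions.** Assumption A is in force. We continue the algorithm past $T$ with $\beta_t=\beta$, and set

$$N=\lceil\beta^{-5}/\omega\rceil,\qquad W=\{\tau,\dots,\tau+N-1\}.$$

Write $f=f_\tau$, with $x^*,I,H$ as in Section 2. Let $F$ be the relatively open face containing $x^*$. For a vector $\delta$, let $\delta_\parallel$ and $\delta_\perp$ be its parts in $I$ and $I^c$. Vectors indexed by $I$ are padded with zeros when needed.

The symbol $\lesssim$ hides deterministic constants depending on $\mathcal D$ and $\nu$. For random quantities, $O$, $o$ and $\asymp$ are meant in probability, and assertions hold with probability tending to one. Bounds with a running index $t\in[\tau,\tau+2N]$ or $b\le B$ are uniform in it. The law of $f$ is fixed, so every positive finite function of $f$ is $\asymp1$.

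Let $\|\cdot\|$ be an $L^2$-Sobolev norm on $\mathcal D$ of integer order above $d/2+3$. It dominates the $C^3$ norm, and $\mathbb E\|f\|^2<\infty$. Put $\Delta_t=\sum_b\|q_{t,b}\|^2$.

We write $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ for quantities computed from the kernel $k_{t,1}$, with their arguments held fixed. Note that $k_{t,b}\preceq k$. Without an argument, $\sigma_{t,b}$ and $\nabla\sigma_{t,b}$ are evaluated at $x_{t,b}$. The definition of $q_{t,b}$ gives

$$\sigma_{t,b}\nabla\sigma_{t,b}=\sqrt{\nu+\sigma_{t,b}^2}\ \nabla q_{t,b}(x_{t,b}),\qquad \sigma_{t,b}^2+\sigma_{t,b}|\nabla\sigma_{t,b}|\lesssim\|q_{t,b}\|.\tag{4}$$

**Shifting the round.** If $0\le J\le N$ is independent of everything else, the laws of $\tau$ and $\tau+J$ differ by at most $N/T=o(1)$ in total variation. Statements in probability therefore transfer between these two rounds. Moreover, $\|f_{\tau+J}-f\|=o(1)$. So the two rounds have the same face $F$, and their matrices $H$ differ by $o(1)$.

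**Lemma 4.** *(a) On every trajectory, every bounded linear functional $\ell$ satisfies*

$$\sum_{t=t_0}^{t_0+n-1}\sum_b(\ell q_{t,b})^2\le\mathrm{Var}_{t_0}(\ell)+n\omega\,\mathrm{Var}_1(\ell).$$

*(b) For $j,n\ge0$ with $j+n\le T$ and $n\le1/\omega$,*

$$\mathbb E\Delta_{\tau+j}\lesssim\omega,\qquad \mathbb E\max_{i\le n}\|\mu_{\tau+j+i}-\mu_{\tau+j}\|^2\lesssim n\omega .$$

*Proof.* By (3), $\mathrm{Var}_{t+1}(\ell)\le\mathrm{Var}_t(\ell)-\sum_b(\ell q_{t,b})^2+\omega\mathrm{Var}_1(\ell)$. Telescoping proves (a).

Summing (a) over an orthonormal basis gives $\sum_{t\le2T}\Delta_t\le(1+2\omega T)\mathbb E\|f\|^2\lesssim\omega T$. This proves the first bound in (b).

By (3), $\alpha^{-i}\mu_{t+i}-\mu_t$ is a Hilbert-valued martingale in $i$. Its second moment at $i=n$ is $\lesssim\sum_{i<n}\mathbb E\Delta_{t+i}$. The second bound follows from Doob's inequality, $1-\alpha^i\le n\omega$, and $\mathbb E\|\mu_t\|^2\le\mathbb E\|f\|^2$. ∎

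**Lemma 5.** *Let $B$ be arbitrary. Then $\mathbb E[\|f-\mu_\tau\|_{C^2}^2\mid\tau,\mathcal F_\tau]=o(1)$. For $t\in[\tau,\tau+2N]$ and $b\le B$, we have $\|\mu_t\|=O(1)$ and $\hat x_t\in F$, and each of*

$$\|\mu_t-f\|_{C^2},\qquad\beta\sigma_{t,b}^2,\qquad|\hat x_t-x^*|,\qquad|x_{t,b}-x^*|$$

*is $o(1)$. There is $c(f)>0$ such that $x_{t,b}\in F$ whenever $\sqrt\beta|\nabla\sigma_{t,b}|<c(f)$. Finally,*

$$x_{t,b}-\hat x_t=\sqrt\beta\,\big(H^{-1}\nabla_I\sigma_{t,b}+o(|\nabla\sigma_{t,b}|)\big).\tag{5}$$

*Proof.* By Lemma 4, the sum of $\Delta_t$ over these rounds is $O(\beta^{-5})$. So (4) gives $\beta\sigma_{t,b}^2=o(1)$. By (2),

$$\sup_x\sigma_{\tau,1}(x)\le\sigma_{\tau,1}+2\|\mu_\tau\|_\infty/\sqrt{\beta_\tau}=o(1).$$

Ehrling's inequality states that $\|e\|_{C^2}^2\le\varepsilon\|e\|^2+C_\varepsilon\|e\|_{L^2}^2$ for every $\varepsilon>0$. Applied to $e=f-\mu_\tau$, it proves the first claim. Lemma 4(b) then gives the claims about $\mu_t$.

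Rule (2) implies $\mu_t(\hat x_t)-\mu_t(x_{t,b})\le\sqrt{\beta_t}\sigma_{t,b}=o(1)$. Since $x^*$ is the unique maximizer of $f$, both points tend to it.

For $i\notin I$, $|\partial_i\mu_t|$ is bounded below near $x^*$. Hence $\hat x_t\in F$. If such a coordinate is free at $x_{t,b}$, stationarity in (2) forces $\sqrt\beta|\nabla\sigma_{t,b}|\ge c(f)$.

Let $\delta=x_{t,b}-\hat x_t=o(1)$. Whether or not $x_{t,b}\in F$, it follows that $|\delta_\perp|=o(\sqrt\beta|\nabla\sigma_{t,b}|)$. Stationarity in the coordinates $I$ gives

$$\sqrt{\beta_t}\,\nabla_I\sigma_{t,b}=\nabla_I\mu_t(\hat x_t)-\nabla_I\mu_t(x_{t,b})=(H+o(1))\delta_\parallel+O(|\delta_\perp|),$$

which proves (5). ∎

### A.2 The Posterior at a Late Agent

In this subsection and the next, $B\le\beta^{-40}\omega^{-2}$. Put $\rho=\beta\sqrt p$. The orders of $s$ and $p$ give

$$\sqrt s\le p/\sqrt s\lesssim\omega^{1/4}+\omega^{3/4}B^{1/4}+\omega\sqrt B\lesssim\beta^{-10}.$$

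We will repeatedly use the relations

$$s=\beta v^2,\qquad sB\le\nu,\qquad \omega/B\asymp sp,\qquad v\lesssim\beta^{-10},\qquad \max\{s,\omega\}\le\rho^2\lesssim\beta^{-7}v.\tag{6}$$

Choose $b^*$ independently and uniformly among the last $\lceil B/\beta^2\rceil$ agents. Write

$$X_t=x_{t,b^*},\qquad X=X_\tau,\qquad a_b=\sigma_{\tau,b}(X),\qquad a=a_{b^*}.$$

Lemma 4 gives $\|q_{\tau,b^*}\|=O(\rho\sqrt s)$. By Lemma 1, (4) and Lemma 5, we have $X\in F$ and

$$|\nabla\sigma_{\tau,b^*}|=O(\rho),\qquad|X-\hat x_\tau|^2+\frac1B\sum_b|x_{\tau,b}-X|^2=O(\beta\rho^2).\tag{7}$$

Up to sign, $k_{\tau,b}(\cdot,X)-k_{\tau,b^*}(\cdot,X)$ is the sum of $q_{\tau,j}(X)q_{\tau,j}$ over the intervening agents. By Cauchy–Schwarz, its norm is at most $|a_b^2-a^2|^{1/2}\Delta_\tau^{1/2}$. Therefore $\|k_{\tau,b}(\cdot,X)\|=O(\rho\max\{a_b,a\})$, and

$$k_{\tau,b}(x_{\tau,b},X)=a_b^2+O\big(\rho\max\{a_b,a\}\,|x_{\tau,b}-X|\big).\tag{8}$$

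**Lemma 6.** *We have $a^2=(1+o(1))s$, and $a_b\ge a-o(\sqrt s/\beta)$ for all $b\le B$.*

*Proof.* Lemma 1 gives $a^2\ge s$. For the upper bound, passing to subsequences leaves two cases.

*Case $\omega B\to\infty$.* Here $s\sim\nu/B$. For $b<b^*$,

$$\frac1{a_{b+1}^2}-\frac1{a_b^2}\ge\frac{a_b^2-a_{b+1}^2}{a_b^4}=\frac{\big(k_{\tau,b}(x_{\tau,b},X)/a_b^2\big)^2}{\nu+\sigma_{\tau,b}^2}.$$

By (7) and (8), the ratio in parentheses differs from 1 by an error whose mean square over these $b$ is $O(\beta\rho^4/s)=o(1)$. Summing gives $1/a^2\ge(1-o(1))B/\nu$.

*Case $\omega B$ bounded.* Here $p\asymp s$. Let $\Phi(u)=u^2/(\nu+u)$. Then

$$q_{t,b}(x_{t,b})^2=\Phi(\sigma_{t,b}^2),\qquad\sum_b\Phi(s_b)=p-s=(1-o(1))\omega .$$

Apply Lemma 4(a) to evaluation at $X$. Its initial variance is $O(\rho^2)=o(\omega N)$, and $q_{t,b}(x_{t,b})=q_{t,b}(X)+o(\|q_{t,b}\|)$. Hence

$$\sum_{t\in W}\sum_b\big(\Phi(\sigma_{t,b}^2)-\Phi(s_b)\big)=o(\omega N).$$

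By Lemma 1, each term is $\gtrsim s(\sigma_{t,b}^2-s_b)\ge0$. Applying Markov's inequality over $W$ and shifting the round, we get $B^{-1}\sum_b(\sigma_{\tau,b}^2-s_b)=o(s)$.

Fix $\eta\in(0,1)$. The interval $((1-\eta)B,b^*]$ contains at least $\eta B/2$ agents, so one of them has $\sigma_{\tau,b}^2\le s_b+o(s)\le s/(1-\eta)+o(s)$. For this agent, (2) and (7) give

$$a\le a_b\le\sigma_{\tau,b}+\frac{\mu_\tau(\hat x_\tau)-\mu_\tau(X)}{\sqrt{\beta_\tau}}=\sigma_{\tau,b}+O(\sqrt\beta\rho^2)=\sigma_{\tau,b}+o(\sqrt s).$$

Letting $\eta\to0$ proves the first claim.

The second claim is immediate for $b\le b^*$. Fewer than $B/\beta^2$ agents follow $b^*$. So for $b>b^*$, (3), (7) and (8) give

$$a^2-a_b^2=O\big(Bs^2/\beta^2+\rho^2s\cdot B\beta\rho^2\big)=O(s/\beta^2+\beta\rho^4)=o(s/\beta).\qquad∎$$

Let $V_t$ be the $I\times I$ block of $\mathrm{Cov}_t(\nabla f_t(X_t))$, and let $V=V_\tau$. We show next that $V$ sits at the largest value that rule (2) permits.

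**Lemma 7.** *Let $H_\mu=-\nabla_I^2\mu_\tau(X)$. Then*

$$V\preceq\frac a{\sqrt{\beta_\tau}}H_\mu+O(\rho^2)\,\mathrm{Id},\tag{9}$$

*and $V=v(H+o(1))$.*

*Proof. Upper bound.* Abbreviate $\kappa=k_{\tau,b^*}$ and $\sigma(x)=\sigma_{\tau,b^*}(x)$. Differentiating $\sigma^2(x)=\kappa(x,x)$ twice gives

$$\nabla_1\nabla_2\kappa(X,X)=\sigma\nabla^2\sigma+\nabla\sigma\nabla\sigma^\top-\nabla_1^2\kappa(X,X).$$

The second-order condition in (2) is $\nabla_I^2\sigma(X)\preceq H_\mu/\sqrt{\beta_\tau}$. The last two terms are $O(\rho^2)$, and replacing $\kappa$ by $k_{\tau,1}$ costs $O(\Delta_\tau)=O(\omega)$. This proves (9). By Lemma 6, $V\preceq v(H+o(1))$.

*A Cramér–Rao inequality.* Take $\varphi_1=0$ and any $\varphi_2,\dots,\varphi_t$ in the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|_k$. For every $u$ supported on $I$,

$$(u\cdot\nabla\varphi_t(X_t))^2\le(u^\top V_tu)\,Q_t,\qquad Q_t=\frac1\omega\sum_{j=2}^t\|\varphi_j-\alpha\varphi_{j-1}\|_k^2+\frac1\nu\sum_{j<t}\sum_b\varphi_j(x_{j,b})^2.\tag{10}$$

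To prove this, hold the realized points fixed. Recursion (3) for the covariance is the same as for a nonadaptive design. Hence $u^\top V_tu=\min_w\{\mathrm{Var}(L_w)+\nu|w|^2\}$, where

$$L_w=u\cdot\nabla f_t(X_t)-\sum_{j<t,\,b}w_{j,b}f_j(x_{j,b})$$

and the variance is taken under the prior. The path $\varphi$ is obtained from (1) by replacing $g_j$ with $(\varphi_j-\alpha\varphi_{j-1})/\sqrt\omega$. Thus $L_w(\varphi)^2$ is at most $\mathrm{Var}(L_w)$ times the first term of $Q_t$. Cauchy–Schwarz applied to $L_w(\varphi)+\sum w_{j,b}\varphi_j(x_{j,b})$ gives (10).

This argument is deterministic, so $u$ and $\varphi$ may depend on the whole trajectory.

*Spread of the agents.* Let $u$ be a unit eigenvector of $H$ with eigenvalue $\lambda$. By (4), (5) and Lemma 1,

$$|u\cdot(x_{j,b}-\hat x_j)|\le\frac{\sqrt\nu}{v\lambda}\big(|u\cdot\nabla q_{j,b}(X)|+o(\|q_{j,b}\|)\big).$$

Since $u^\top Vu=O(v)=o(\omega N)$, Lemma 4 yields

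$$\frac1\nu\sum_{j\in W}\sum_b\big(u\cdot(x_{j,b}-\hat x_j)\big)^2\le(1+o(1))\frac{\omega N}{(v\lambda)^2}.\tag{11}$$

Let $L=\lceil s/\omega\rceil\le N$ and $z_j=L^{-1}\sum_{i=0}^{L-1}\hat x_{j+i}$. Strong concavity on $F$ near $x^*$ gives $|\hat x_i-\hat x_j|=O(\|\mu_i-\mu_j\|)$. By Lemma 4(b),

$$\sum_{j\in W}\Big(B|z_j-\hat x_j|^2+\frac{|z_{j+1}-z_j|^2}\omega\Big)=O\Big(NBL\omega+\frac NL\Big)=O\Big(\frac{\omega N}s\Big)=o\Big(\frac{\omega N}{v^2}\Big).\tag{12}$$

In particular, (11) remains true with $z_j$ in place of $\hat x_j$.

*The test path.* Fix $\eta>0$. By cutting off $e^{-x}$, choose $\psi\in C^1[0,\infty)$ supported on some $[0,A]$, with $\psi(0)=1$ and $\int(\psi^2+\psi'^2)\le1+\eta$.

Let $M=v\lambda/\omega$. Then $M\to\infty$, $M=o(N)$ and $\omega M=o(1)$. Let $W'$ consist of the rounds $t\in W$ with $t>\tau+AM+1$. For $t\in W'$ and $\tau\le j\le t$, set

$$c_j=\psi\big((t-j)/M\big),\qquad\varphi_j(x)=c_j\;u\cdot(x-z_j)\;k(x,X),$$

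and set $\varphi_j=0$ for earlier $j$. Lemma 5 gives $u\cdot\nabla\varphi_t(X_t)=1+o(1)$.

The functions $k(\cdot,X)$ and $u\cdot(\cdot-X)k(\cdot,X)$ represent $f(X)$ and $u\cdot\nabla f(X)$, so they are orthonormal. With $m_j=u\cdot(z_j-X)=o(1)$, this gives

$$\|\varphi_j-\alpha\varphi_{j-1}\|_k^2\le(1+2m_j^2)(c_j-\alpha c_{j-1})^2+2c_{j-1}^2(m_j-m_{j-1})^2 .$$

Riemann sums give $\sum_j(c_j-\alpha c_{j-1})^2=(\int\psi'^2+o(1))/M$. For each $j$, they also give $\sum_{t\ge j}\psi((t-j)/M)^2=M(\int\psi^2+o(1))$. Averaging over $t$ and using (11), (12) and $k\le1$, we obtain

$$\frac1{|W'|}\sum_{t\in W'}Q_t\le\frac{\int\psi'^2}{\omega M}+\frac{\omega M\int\psi^2}{(v\lambda)^2}+o(1/v)\le\frac{1+\eta+o(1)}{v\lambda}.$$

*Conclusion.* Put $Y_t=v\lambda/(u^\top V_tu)>0$. By (10), the average of $Y_t$ over $W'$ is at most $1+\eta+o(1)$.

Let $J$ be uniform on $\{0,\dots,N-1\}$. The upper bound, shifted to round $\tau+J$, gives $V_{\tau+J}\preceq v(H+o(1))$, and hence $Y_{\tau+J}\ge1-o(1)$. For each $\varepsilon>0$, the fraction of $t\in W$ with $Y_t>1+\varepsilon$ is therefore at most $\eta/\varepsilon+o(1)$. As $\eta$ is arbitrary, $Y_{\tau+J}=1+o(1)$.

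Applying this to an eigenbasis shows that $H-V_{\tau+J}/v$ has trace $o(1)$. Its eigenvalues are at least $-o(1)$, so the matrix is $o(1)$. Shifting back to round $\tau$ completes the proof. ∎

Restrict $\nabla(f-\mu_\tau)(X)$ to the free coordinates of $X$, and multiply it by the inverse square root of its posterior covariance. Call the result $Z$. Given $(\tau,b^*,\mathcal F_\tau)$, it is a standard normal vector. Those coordinates equal $I$ with probability tending to one. Stationarity and (7) give $|\nabla_I\mu_\tau(X)|=O(\sqrt\beta\rho)=o(\sqrt v)$. Therefore

$$\nabla_If(X)=\sqrt v\,\big(H^{1/2}Z+o(1)\big).\tag{13}$$

The next lemma shows that following a moving optimum also reveals the curvature.

**Lemma 8.** *For $i,j\in I$, $\mathrm{Var}_\tau(\partial_{ij}f(X))=o(\beta^{-2})$.*

*Proof.* Put $\gamma=\omega N\sim\beta^{-5}$ and $X'=X_{\tau+N}$, so that $X'\in F$. We can write $f_{\tau+N}=\alpha^Nf+\sqrt{1-\alpha^{2N}}\,g$, where $g\sim GP(0,k)$ is independent of $(f,\tau,b^*,\mathcal F_\tau)$.

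By (13) and its shift, both $\nabla_If(X)$ and $\nabla_If_{\tau+N}(X')$ are $O(\sqrt v)=o(\sqrt\gamma)$. Expanding the second around $X$ gives

$$X'-X=\sqrt\gamma\,\big(H^{-1}\zeta+o(1)\big),\qquad\zeta=\nabla_Ig(X).\tag{14}$$

Define $C_t(x)=\mathrm{Cov}_t(\partial_if_t(x),\partial_{ij}f_t(X))$. By Cauchy–Schwarz and Lemma 7, both $C_\tau(X)$ and $C_{\tau+N}(X')$ are $O(\sqrt v)$. By (3),

$$\sup_x|C_{\tau+N}(x)-C_\tau(x)|\lesssim\gamma+\sum_{t\in W}\Delta_t=O(\gamma).$$

The second derivatives of $C_\tau$ are bounded. So $m=\nabla_IC_\tau(X)$ satisfies $m\cdot(X'-X)=O(\sqrt v+\gamma)$.

Given $(m,H,X)$, the vector $\zeta$ is standard normal. When $m\ne0$, (14) therefore shows that $|m\cdot(X'-X)|/(|m|\sqrt\gamma)$ is bounded away from zero in probability. Hence

$$|m|=O\big(\sqrt{v/\gamma}+\sqrt\gamma\big)=O(\beta^{-5/2}).$$

The $j$th entry of $m$ is the variance in question. ∎

### A.3 Collapse of the Population

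So far we have controlled agents on average. The regret depends on the best one, so we must also exclude individual outliers. For an agent $b$, put

$$\delta=x_{\tau,b}-X,\qquad h=|\delta_\parallel|,\qquad n=|\delta_\perp|,\qquad\Lambda=h^2+n .$$

**Lemma 9.** *Fix $\eta\in(0,1)$. With probability tending to one, every agent with $n=0$ or $\Lambda\le v/\eta$ has $\Lambda<\eta v$.*

*Proof.* Suppose such an agent has $\Lambda\ge\eta v$. We derive incompatible bounds on $S=\mathrm{Var}_\tau(f(x_{\tau,b})-f(X))$. All estimates are uniform over such agents. Define

$$G=\frac{\mu_\tau(X)-\mu_\tau(x_{\tau,b})}{\sqrt{\beta_\tau}},\qquad G_0=\frac{\delta_\parallel^\top H_\mu\delta_\parallel}{2\sqrt{\beta_\tau}},\qquad G_1=\frac{\mu_\tau(X+\delta_\parallel)-\mu_\tau(x_{\tau,b})}{\sqrt{\beta_\tau}}.$$

The inward derivatives at $x^*$ in the coordinates outside $I$ are strictly negative, so $G_1\asymp n/\sqrt\beta$. Taylor's theorem and (7) give $G=G_0+G_1+O(\rho h+h^3/\sqrt\beta)$. Hence $G\asymp\Lambda/\sqrt\beta$. From (6), Lemma 6 and $\Lambda\ge\eta v$,

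$$\rho\sqrt\Lambda=o(G),\qquad a\rho\sqrt\Lambda+\frac{ah^3}{\sqrt\beta}+\rho^2h^2=o(G^2),\qquad a_b\ge a-o(G).\tag{15}$$

*Lower bound.* Rule (2) chose $x_{\tau,b}$ over $X$, so $\sigma_{\tau,b}\ge a_b+G$. Use $k_{\tau,1}\succeq k_{\tau,b}$, then (8), noting that $a=O(a_b)$ and $|\delta|=O(\sqrt\Lambda)$:

$$S\ge\sigma_{\tau,b}^2+a_b^2-2k_{\tau,b}(x_{\tau,b},X)\ge2a_b\big(G-O(\rho\sqrt\Lambda)\big)+G^2 .$$

The bracket is positive, so (15) gives

$$S\ge2aG_0+2aG_1+(1-o(1))G^2.\tag{16}$$

*Upper bound.* We have $G\le\sigma_{\tau,b}\lesssim\Delta_\tau^{1/4}=O(\beta^{-10})$, and hence $h=o(1/\beta)$.

Expand $f(X+\delta_\parallel)-f(X)$ to second order. The quadratic term has posterior standard deviation $o(h^2/\beta)$ by Lemma 8. The remainder has standard deviation $O(h^3)=o(h^2/\beta)$. The further increment from $X+\delta_\parallel$ to $x_{\tau,b}$ has standard deviation $o(n)$, by the first claim of Lemma 5. Thus

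$$\sqrt S\le(\delta_\parallel^\top V\delta_\parallel)^{1/2}+o(h^2/\beta+n).$$

Squaring, and using $V=O(v)$, (9) and (15), gives

$$S\le2aG_0+o(G^2)+o(\sqrt v\,hn+n^2).$$

The last term vanishes if $n=0$. If $\Lambda\le v/\eta$, it is $o(vn)=o(aG_1)$. Both cases contradict (16). ∎

**Proof of Theorem 2.** Since $X\in F$ and $X\to x^*$, Taylor's theorem and (13) give

$$f(x^*)-f(X)=\big(\tfrac12+o(1)\big)\nabla_If(X)^\top H^{-1}\nabla_If(X)=v\big(\tfrac12|Z|^2+o(1)\big).\tag{17}$$

The vector $Z$ is conditionally standard normal, and its dimension equals $K$ with probability tending to one. So $|Z|^2$ converges in distribution to $\chi^2_K$.

Near $x^*$ we have $f(x^*)-f(x)\asymp|(x-x^*)_\parallel|^2+|(x-x^*)_\perp|$. Both $X$ and the best agent have regret $O(v)$, so the best agent has $\Lambda=O(v)$. Lemma 9, with $\eta$ arbitrarily small, improves this to $\Lambda=o(v)$. Its reward therefore differs from $f(X)$ by $O(\sqrt v\,h+\Lambda)=o(v)$.

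Together with (17), this proves the limit law. Fatou's lemma gives the bound in expectation.

By (7), $|\hat x_\tau-X|^2=o(v)$, and both points lie in $F$. Hence $f(\hat x_\tau)=f(X)+o(v)$, which proves part 2.

If $K=d$, every agent has $n=0$, and Lemma 9 proves part 3. ∎

### A.4 The Regret Floor

**Proof of Theorem 3.** We use only Lemmas 1, 4 and 5, which hold for every $B$. On the event $K=d$, the function $\mu_\tau$ is strongly concave near $x^*$. Rule (2) and (5) give

$$|x_{\tau,b}-\hat x_\tau|^2=O(\sqrt\beta\,\sigma_{\tau,b}),\qquad|x_{\tau,b}-\hat x_\tau|=O(\sqrt\beta\,|\nabla\sigma_{\tau,b}|).$$

Multiplying and using (4),

$$|x_{\tau,b}-\hat x_\tau|^3=O(\beta\|q_{\tau,b}\|).\tag{18}$$

With probability tending to one, the implied factors here and below are bounded by functions of $f$, $\mathcal D$ and $\nu$ alone.

Fix $\eta\in(0,1)$ and let

$$\mathcal S=\{b:\|q_{\tau,b}\|>\eta^6\omega^{3/2}/\beta\}.$$

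This set is determined before round $\tau$. Lemma 4 gives $\mathbb E|\mathcal S|\lesssim\eta^{-12}\beta^2\omega^{-2}$, whatever the value of $B$.

By Lemma 1, $k_{\tau,1}\succeq\omega k$. So the posterior covariance of $\nabla f(x)$ is at least $\omega\,\mathrm{Id}$. For any $x$ determined before the round,

$$\mathbb P\big(|\nabla f(x)|\le u\mid\tau,\mathcal F_\tau\big)\lesssim(u/\sqrt\omega)^d.\tag{19}$$

Take $u=\eta^{13}\sqrt\omega\,(\omega/\beta)^{2/d}$. By a union bound, every agent in $\mathcal S$ has $|\nabla f(x_{\tau,b})|>u$, except with probability $\lesssim\eta$.

Also by (19), $|\nabla f(\hat x_\tau)|>\eta\sqrt\omega$ except with probability $\lesssim\eta$. On $K=d$, (18) places every agent outside $\mathcal S$ within $O(\eta^2\sqrt\omega)$ of $\hat x_\tau$. Such an agent has

$$|\nabla f(x_{\tau,b})|\ge(\eta-O(\eta^2))\sqrt\omega .$$

Thus, on $K=d$, all agents have $|\nabla f(x_{\tau,b})|>u$, outside an event whose limiting probability tends to zero with $\eta$.

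Near an interior nondegenerate maximum, $|\nabla f(x)|^2=O(f(x^*)-f(x))$. Since $u^2=\eta^{26}\omega^{1+4/d}\beta^{-4/d}$, choosing $\eta$ small and then $c$ small proves the first claim. Taking $\varepsilon=\mathbb P(K=d)/2$ gives the bound on $\mathbb ER_{TB}=T\,\mathbb Er_\tau$. ∎
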